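# Spatially Controlled Relay Beamforming: When 2-Stage Optimal Policies Strictly Increase QoS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The evolution of Quality-of-Service (QoS) in mobile relay beamforming networks is studied, under the myopic, 2-stage optimal policies of Kalogerias and Petropulu. Those authors argued that the expected QoS $Q_t$ is nondecreasing in the slot $t$, up to an unspecified slack, when the correlation time $\gamma$ of the Gaussian shadowing is large. We bound the slack by $C/\gamma$, uniformly in $t$, and give conditions under which it disappears. For motion on finitely many sites, we prove that $Q_{t+1}-Q_t\ge c/t^2-C/\gamma$, with constants depending on the instance, so that QoS increases strictly for order $\sqrt\gamma$ slots. This holds for any number of relays that can move and can undo every move, with countably many correlation distances excluded if the relays do not start on a line. It also holds for a single mobile relay with possibly one-way motion, if every first move can be followed by a second. In the latter class the order $\sqrt\gamma$ is optimal. For continuous motion in which some relay always has room to move, we prove strict growth over any fixed horizon for all large $\gamma$.

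**Keywords.** Mobile Relay Beamforming, QoS Monotonicity, Myopic Policies, Kalman Filtering, First Passage Times.

## 1 Introduction

Relays that can move may exploit the correlation of the wireless channel in space and time. In the scheme of Kalogerias and Petropulu [1], [2], the relays beamform in each slot and then move to the feasible positions with the largest predicted Signal-to-Interference+Noise Ratio (SINR) for the next slot. A variant for urban millimeter wave networks appears in [3].

The main performance guarantee of [1] is its Theorem 7: for sufficiently large correlation time $\gamma$, the expected SINR $Q_t$ is *approximately* nondecreasing. It is obtained by identifying $e^{-(x+1)/\gamma}$ with $e^{-x/\gamma}$ and applying a martingale argument. That argument does not bound the error or relate $\gamma$ to the horizon. Nor does it show that QoS ever actually increases.

For *static* environments, Mansour, Slivkins and Wu [4] (see also [5]) showed that the expected reward of the Bayesian greedy rule is nondecreasing, with strict growth when a switch has positive probability. Boundary crossing estimates are used to analyze static greedy bandits in [6], [7]. The autoregressive field considered here also underlies time-varying Gaussian process bandits [8], [9], where the guarantees concern the regret of exploring policies. To our knowledge, none of these results gives exact monotonicity of a myopic policy in a drifting channel. The difficulty is that the benefit of moving fades with time, whereas the loss due to drift need not.

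In this paper, we estimate both effects.

- For every motion rule, the slack is at most $C/\gamma$ (Theorem 1).
- Our main result is $Q_{t+1}-Q_t\ge c/t^2-C/\gamma$ on finite sets of sites (Theorem 2). It covers reversible motion of any number of relays, for collinear starts or all but countably many correlation distances. It also covers one relay that can always make two moves. In these cases QoS increases *strictly* over $N_T$ slots once $\gamma\ge C'N_T^2$.
- For continuous motion with room to move, strict growth holds over any fixed horizon for large $\gamma$, without a rate (Theorem 3).
- A single-relay example with one-way motion shows that neither the order $1/\gamma$ nor the order $N_T^2$ can be improved in general (Theorem 4).

Comparing the optimal decision with standing still is the idea behind Theorem 6 of [1] and the static result of [4]. Our Lemmas 3 and 4 are survival estimates of a classical type (cf. [10]), proved here in the uniform form that we need.

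*Notation.* We write $\mathbf 1=(1,1)$ and $\mathbf e=(1,0)$, and $\partial_d$ for the derivative along $d$. For vectors and matrices indexed by sites, $m(A)$, $\Sigma(\cdot,A)$ and $\Sigma(A)$ denote the entries, columns and diagonal block belonging to $A$. Positive constants $c,C$ may change between lines. They never depend on $t$, $\gamma$ or the policy.

## 2 System Model

A source at $p_S$ communicates with a destination at $p_D$ through $R$ amplify-and-forward relays, located in a compact set $\mathcal S\subset\mathbb R^2\setminus\{p_S,p_D\}$. A *formation* is a set $A\subset\mathcal S$ of $R$ distinct points obeying the minimum separation $\varepsilon_{MF}$ of [1, Assumption 1]. The initial formation $A_1$ is fixed.

From $A$, the relays may pass to any formation in a set $\mathcal C(A)\ni A$. A member of $\mathcal C(A)\setminus\{A\}$ is a *move*. The rule is *reversible* if $B\in\mathcal C(A)$ implies $A\in\mathcal C(B)$. The basic example lets each relay shift by any vector of a compact set $\mathcal G\ni0$, provided that a formation results. This rule is reversible if $\mathcal G=-\mathcal G$, as for the nine-cell neighborhoods simulated in [1].

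With channel gains $f,g$, source power $P_0$, relay budget $P_c$ and noise powers $\sigma^2,\sigma_D^2>0$, the optimal SINR in slot $t$ is [1, Section 4.3]

$$V(A,t)=\sum_{p\in A}\frac{P_cP_0|f(p,t)|^2|g(p,t)|^2}{P_0\sigma_D^2|f(p,t)|^2+P_c\sigma^2|g(p,t)|^2+\sigma^2\sigma_D^2}.$$

## 3 Spatiotemporal Channel Modeling

We use the model of [1, Section 3], with decibels converted to natural logarithms. Then

$$V(A,t)=\sum_{p\in A}r\big(\mu(p)+Y_t(p)\big),\qquad r(x)=\big(a_1e^{-x_1}+a_2e^{-x_2}+a_3e^{-x_1-x_2}\big)^{-1},$$

where $a_i>0$, the path loss is $\mu(p)=-\ell\,(\log|p-p_S|,\log|p-p_D|)$, and $Y_t=X_t+\xi_t$.

The shadowing $X_t(p)\in\mathbb R^2$ is a centered Gaussian field, continuous in $p$, with

$$\operatorname{Cov}(X_t(p),X_s(q))=\varphi^{|t-s|}k(p,q)\mathbf K,\qquad \varphi=e^{-1/\gamma},\quad k(p,q)=e^{-|p-q|/\beta},\quad \mathbf K=\eta^2\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix}.$$

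Here $\beta>0$ is the correlation distance, $\eta>0$ and $0<\kappa<1$. We call $\varphi=1$ the *static model*.

The multipath field $\xi_t$ is Gaussian, continuous in $p$, independent of $X$ and independent across slots. Its values on a formation are independent $\mathcal N(0,\nu I)$ vectors, with $\nu>0$. Only these values matter, so for finite $\mathcal S$ we take them independent across all sites.

In slot $t$ the relays measure $Y_t(A_t)$. Let $\mathscr C_t$ be generated by the measurements up to slot $t$. Given $\mathscr C_t$, the field $X_{t+1}$ is Gaussian, with mean $m_t$ and covariance $\Sigma_t$ given by the usual conditioning formulas [1, Lemma 2]. The predicted SINR is therefore

$$H_t(A)=\sum_{p\in A}H_t(p),\qquad H_t(p)=h\big(\mu(p)+m_t(p),\Sigma_t(p)\big),$$

where $h(x,\Sigma)=\mathbb E\,r(x+Z)$ for $Z\sim\mathcal N(0,\Sigma+\nu I)$.

## 4 Theoretical Guarantees

### 4.1 2-Stage Policies & The Size of the Slack

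A policy is *admissible* if each $A_{t+1}\in\mathcal C(A_t)$ is $\mathscr C_t$-measurable. It is *optimal* if, in addition, $A_{t+1}$ maximizes $H_t$ over $\mathcal C(A_t)$. This is the pointwise form of the 2-stage program [1, Theorem 3]. Ties may be broken in any measurable way. With $Q_t=\mathbb E\,V(A_t,t)$, we have

$$Q_{t+1}-Q_t=\Gamma_t+D_t,\tag{1}$$

$$\Gamma_t=\mathbb E[H_t(A_{t+1})-H_t(A_t)],\qquad D_t=\mathbb E[V(A_t,t+1)-V(A_t,t)].$$

For an optimal policy, the variable averaged in $\Gamma_t$ is nonnegative.

**Theorem 1 (Uniform Bound on the Slack).** *For every admissible policy, $t\ge1$ and $\gamma>0$, we have $|D_t|\le C/\gamma$. Hence every optimal policy satisfies $Q_{t+1}\ge Q_t-C/\gamma$.*

*Proof.* See Appendix B. ∎

### 4.2 Strict Growth Across Time Slots

**Theorem 2 (Strict Growth / Finitely Many Sites).** *Let $\mathcal S$ be finite, and suppose that there is a move from $A_1$. Assume one of the following.*

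*(a) $R=1$, and every move from $A_1$ can be followed by a further move.*

*(b) The rule is reversible, and either $A_1$ lies on a line or $\beta\notin\mathcal B$. Here $\mathcal B$ is a countable set, independent of $\gamma$, defined in Appendix C.*

*Then there are $c,C>0$ such that every optimal policy satisfies*

$$Q_{t+1}-Q_t\ \ge\ \frac c{t^2}-\frac C\gamma\qquad\text{for all }t\ge1,\ \gamma>0.\tag{2}$$

*In particular, $Q_1<Q_2<\dots<Q_{N_T}$ whenever $\gamma\ge(C/c)N_T^2$.*

*Proof.* See Appendix C. ∎

*Remark 1.* Informally, the exponent arises as follows. After a long rest, the channel estimate changes by about $1/t$ per slot. It ends within $1/t$ of the threshold for leaving with probability of order $1/t$. Not having crossed the threshold earlier costs another factor $1/t$. After this late move the relays measure a poorly known site, and the option to move again has a value bounded away from zero. ∎

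**Theorem 3 (Strict Growth / Continuous Motion).** *Suppose that there is $\rho>0$ such that, in every formation, some relay can be sent to any point of some closed disc of radius $\rho$ while the others stay. Then, for every $N_T$, there is $\gamma_0$ such that every optimal policy has $Q_1<\dots<Q_{N_T}$ for all $\gamma\ge\gamma_0$.*

*Proof.* See Appendix B. ∎

The hypothesis holds, for instance, if $\mathcal S$ is a rectangle, $\mathcal G$ is a neighborhood of $0$, and $\varepsilon_{MF}$ is small enough.

### 4.3 Limits of the Increasing Trend

**Theorem 4 (QoS Can Decrease).** *There are $\delta>0$ and an instance with one relay, four sites and one-way motion, satisfying (a), such that, for all large $\gamma$, every optimal policy has*

$$Q_{t+1}\le Q_t-\frac\delta\gamma\quad\text{for all }t\in\big[\tfrac12\sqrt\gamma,\sqrt\gamma\big],\qquad\text{and}\qquad Q_{\lfloor\gamma\rfloor}\le Q_3-\delta.$$

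*The second inequality remains true if all moves are made reversible.*

*Proof.* See Appendix D. ∎

*Remark 2.* Optimality of the order $\sqrt\gamma$ is thus proved in class (a). For reversible rules, we only place the worst-case duration of growth between the orders $\sqrt\gamma$ and $\gamma$. We do not know whether $\mathcal B$ can be dispensed with. The constants in (2) are not explicit, so no claim is made for particular values such as $\gamma=5$. ∎

## 5 Conclusions

The slack in the QoS guarantee of [1] is of order $1/\gamma$ in the worst case. Under the mobility conditions of Theorems 2 and 3, it can be removed over any fixed horizon by taking $\gamma$ large. In the finite settings of Theorem 2, a correlation time quadratic in the horizon suffices, and in class (a) it may be necessary. Over horizons comparable to $\gamma$, the slack may accumulate to a loss that does not vanish as $\gamma\to\infty$.

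## 6 Appendices

### 6.1 Appendix A: Auxiliary Results

**Lemma 1 (Predicted SINR).** *Uniformly in $x\in\mathbb R^2$ and $0\preceq\Sigma\preceq\mathbf K$:*

1. *$h\le Ce^{x_1}$, $|\nabla_x\log h|\le\sqrt2$, and the first and second derivatives of $\log h$ in $(x,\Sigma)$ are bounded.*
2. *$0\le\partial_{\mathbf e}\log h\le1\le\partial_{\mathbf 1}\log h\le2$.*
3. *$\partial_{\mathbf e}\log h\to1$ as $x_2-x_1\to\infty$. Also, $\partial_{\mathbf 1}\log h$ tends to $1$ as $x_1,x_2\to+\infty$, and to $2$ as $x_1,x_2\to-\infty$.*

*Proof.* Let $\omega_1,\omega_2,\omega_3$ be the shares of the three terms of $1/r$. Then $\nabla\log r=(\omega_1+\omega_3,\omega_2+\omega_3)$, which gives the gradient bounds and limits for $r$. Moreover, $r\le e^{x_1}/a_1$, and every derivative of $r$ is $O(r)$.

The vector $\nabla_x\log h$ is an average of $\nabla\log r(x+Z)$, with density at most $Ce^{2|Z|}$ relative to the law of $Z$. So the bounds and limits pass to $h$. Derivatives in $\Sigma$ reduce to derivatives in $x$ by the heat equation. ∎

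Consequently, if $a\ge a'$ and $|x-a\mathbf 1|,|x'-a'\mathbf 1|\le D$, then

$$h(x,\Sigma)\ge c_D\,e^{a-a'}h(x',\Sigma').\tag{3}$$

**Lemma 2 (The Filter at Rest).** *Let $\mathcal S$ be finite. Suppose that, at the start of a slot, the shadowing has conditional law $\mathcal N(z_0,\Lambda_0)$ with $\Lambda_0(A)\succeq cI$, and that $A$ is measured from then on. Write the prediction after $j$ measurements as $\mathcal N(\varphi^jz_j,\Lambda_j)$. Then the increments $\Delta_j=z_j-z_{j-1}$ are independent centered Gaussian vectors and, for $1\le j\le\sqrt\gamma$,*

$$\Lambda_j(A)=O(1/j),\qquad cj^{-2}I\preceq\operatorname{Cov}\Delta_j(A)\preceq Cj^{-2}I.$$

*Suppose also that $\Lambda_0=\bar\Lambda+O(1/\gamma)$ for a fixed $\bar\Lambda\succ0$. Put $W=\bar\Lambda(\cdot,A)\bar\Lambda(A)^{-1}$ and $\Lambda_\infty=\bar\Lambda-W\bar\Lambda(A)W^T$. Then, in the same range,*

$$\Delta_j=\big(W+O(j^2/\gamma)\big)\Delta_j(A),\qquad \Lambda_j=\Lambda_\infty+O(1/j).$$

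*Proof.* Let $P_j=\Lambda_j(A)$, and let $\mathbf S$ be the stationary covariance. The Kalman recursion reads

$$\Lambda_j=\varphi^2\Lambda'+(1-\varphi^2)\mathbf S,\qquad \Lambda'=\Lambda_{j-1}-\Lambda_{j-1}(\cdot,A)(P_{j-1}+\nu I)^{-1}\Lambda_{j-1}(\cdot,A)^T,$$

$$\Delta_j=\varphi^{1-j}\Lambda_{j-1}(\cdot,A)(P_{j-1}+\nu I)^{-1/2}N_j,$$

with independent standard Gaussian $N_j$. Since $\Lambda'\preceq\mathbf S$, we have $\Lambda'\preceq\Lambda_j\preceq\Lambda'+(C/\gamma)I$.

Now $\Lambda'(A)=\phi(P_{j-1})$, where $\phi(x)=\nu x/(x+\nu)$ is increasing and 1-Lipschitz, with $j$-th iterate $(1/x+j/\nu)^{-1}$. Thus the eigenvalues of $P_j$ lie between $c/j$ and $\nu/j+Cj/\gamma\le C/j$. This proves the first display.

The matrix $E_j=\Lambda_j(\cdot,A)-WP_j$ satisfies $E_0=O(1/\gamma)$ and

$$E_j=E_{j-1}\,\nu(P_{j-1}+\nu I)^{-1}+O(1/\gamma).$$

Hence $E_j=O((j+1)/\gamma)$, and $\Delta_j=(W+E_{j-1}P_{j-1}^{-1})\Delta_j(A)$ has the stated form.

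Finally, the conditional covariance of $X-WX(A)$ starts at $\Lambda_\infty+O(1/\gamma)$ and changes by $O(\|E_{j-1}\|^2+1/\gamma)=O(1/\gamma)$ per slot. Its cross-covariance with $X(A)$ is $E_j$. Since $j/\gamma\le1/j$, the last claim follows. ∎

In the next two lemmas, the $\Delta_j$ are independent centered Gaussian vectors and $T_j=\sum_{i=j+1}^n\Delta_i$. We realize $T_j$ as $T(1/j)$, where $T(\tau)$ is a continuous Gaussian martingale with covariance rate $j(j-1)\operatorname{Cov}\Delta_j$ on $[1/j,1/(j-1)]$.

**Lemma 3 (Survival / Lower Bound).** *Let $|g|=1$, $\mathbb E|\Delta_j|^2\le C_0/j^2$ and $\mathbb E\langle g,\Delta_j\rangle^2\ge c_0/j^2$. For $M\ge1$ there are $j_1$ and $c>0$, depending only on $M,c_0,C_0$, such that, whenever $j_1\le j_0<n$,*

$$\mathbb P\Big(\langle g,T_j\rangle\ge M\big(|T_j|^{3/2}+1/j\big)\text{ for all }j_0\le j<n\Big)\ge c/n.$$

*Proof.* Put $U=\langle g,T\rangle$ and $\Psi=U+aU^{3/2}-4M(|T|^{3/2}+\tau)$. While $0<U\le1$, Itô's formula bounds the drift of $\Psi$ below by

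$$\tfrac3{16}ac_0U^{-1/2}-3MC_0|T|^{-1/2}-4M.$$

Since $|T|\ge U$, this is nonnegative for a large constant $a\ge1$. Set $\rho=a^{-2}$.

Start at $\tau=1/(n-1)$. For a suitable $C_1$, the event $\{U\ge10M/n,\ |T|\le C_1/n\}$ has probability at least $c$. On it, $\Psi\ge1/n$ and $U<\rho$, if $j_1$ is large.

Stop when $\Psi=0$, $U=\rho$ or $\tau=1/j_0$. Until then, $U>0$ and $0\le\Psi\le2$. By optional stopping, the stopped value of $\Psi$ is positive with probability at least $1/(2n)$. On that event, $U\ge2M(|T|^{3/2}+\tau)$ up to the stopping time.

If we stopped at $U=\rho$, then $|T|\le1$ and $U-M(|T|^{3/2}+\tau)\ge\rho/2$. At most $1/j_1$ units of time remain. For large $j_1$, Doob's inequality shows that this difference stays nonnegative with conditional probability at least $1/2$. ∎

**Lemma 4 (Survival / Upper Bound).** *Let $f\in C^2(\mathbb R^2)$ have $c_0\le|\nabla f|\le C_0$ and $\|\nabla^2f\|\le C_0$, and let $c_0j^{-2}I\preceq\operatorname{Cov}\Delta_j\preceq C_0j^{-2}I$. For $K,M\ge0$ there is $C=C(K,M,c_0,C_0)$ such that, for all $x$ and $n$,*

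$$\mathbb E\Big[e^{K|T_1|};\ f(x-T_j)\ge-M/j\text{ for all }1\le j\le n\Big]\le C\big(|f(x)|+1/n\big).$$

*Proof.* Bound $e^{K|T_1|}$ by $\sum_{v\in\{\pm K\}^2}e^{\langle v,T_1\rangle}$. Each exponential tilt costs a bounded factor and shifts $T_j$ by $O(1/j)$. After enlarging $M$, we may therefore take $K=0$.

Let $F_j=f(x-T_j)+M/j$, and let $j$ decrease from $n$. Given $T_j$ with $F_j\ge0$, the variable $jF_{j-1}$ is a $C$-Lipschitz function of a standard Gaussian vector, nonnegative at the origin. By the Gaussian isoperimetric inequality [11], a $C$-Lipschitz function of such a vector is distributed as $\psi(N)$, with $N\sim\mathcal N(0,1)$ and $\psi$ nondecreasing and $C$-Lipschitz. Here the median $\psi(0)$ is at least $-C$. It follows that, for a constant $D\ge1$,

$$\mathbb E\big[e^{-jF_{j-1}}\,\big|\,T_j,\ F_{j-1}<0\big]\le e^D.\tag{4}$$

Indeed, write $\{\psi<0\}=(-\infty,b)$. If $b\le0$, then $-\psi(N)\le C(b-N)$, and $b-N$ given $N<b$ is stochastically smaller than $|N|$. If $b>0$, the conditioning event has probability at least $1/2$, and $-\psi(N)\le C+C|N|$.

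Put $\Psi_j=1-e^{-a(F_j+D/j)}$. The process $\exp(-a[f(x-T(\tau))+(M+D)\tau])$ has relative drift at least $ca^2-Ca$. Hence $\Psi_j$ is a supermartingale for a large constant $a\ge1$.

For $j\ge a$, (4) and Jensen's inequality give $\mathbb E[\Psi_{j-1}\mid T_j,F_{j-1}<0]\ge0$. So $\Psi$ remains a supermartingale if it is set to zero once $F$ becomes negative. Its initial value is at most $C(|f(x)|+1/n)$. At $j=\lceil a\rceil$, it is at least $c$ on survival. This proves the claim for $n>\lceil a\rceil$, and the other cases are trivial. ∎

**Lemma 5 (Value of One Measurement).** *Suppose that the shadowing on $A\cup B$ has law $\mathcal N(m,\Sigma)$ just before $A$ is measured. Let $J=\mathbb E(H(B)-H(A))^+$, where $H$ is the prediction after the measurement. Then $J$ is continuous in $m$, $\Sigma$, $\varphi\in(0,1]$ and the positions. It is positive if some change of the measurement changes the conditional mean by $b(p)\mathbf 1$ at each site $p$, with $\max_{B\setminus A}b>\max_{A\setminus B}b$.*

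*Proof.* Continuity follows from $\nu>0$, Lemma 1 and dominated convergence. By (3), a large multiple of the given change makes $H(B)>H(A)$. This inequality then holds on an open set of measurements, which has positive probability. ∎

### 6.2 Appendix B: Proofs / Theorems 1 and 3

**Proof of Theorem 1.** Condition on $(X_s)_{s\le t}$ and $(\xi_s)_{s<t}$. These determine $A_t$, and are independent of $\xi_t$, $\xi_{t+1}$ and $X_{t+1}-\varphi X_t$. Hence

$$D_t=\mathbb E\sum_{p\in A_t}\Big[h\big(\mu(p)+\varphi X_t(p),(1-\varphi^2)\mathbf K\big)-h\big(\mu(p)+X_t(p),0\big)\Big].\tag{5}$$

Differentiating in $\varphi$ and using Lemma 1, each bracket has modulus at most $C\gamma^{-1}e^{\mu_1(p)+2|X_t(p)|}$. The supremum of a continuous Gaussian field on a compact set has all exponential moments (Borell–TIS, [12]). Since the law of $X_t$ depends on neither $t$ nor $\gamma$, we get $|D_t|\le C/\gamma$. The second claim follows from (1). ∎

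**Proof of Theorem 3.** Fix $t$. There is $D$, independent of $\gamma$ and the policy, such that all measurements before slot $t$ are bounded by $D$ with probability at least $1/2$.

Consider the tuples consisting of $\varphi\in[1/2,1]$, the positions in slots $1,\dots,t$, such bounded measurements, one position $p$ of slot $t$, and a closed disc of radius $\rho$ in $\mathcal S$. They lie in a compact set, obtained by dropping the separation and motion constraints. The conditioning formulas remain continuous on that set.

Fix a tuple. The components of the field along $\mathbf 1$ and $(1,-1)$ are independent. Hence adding $\mathbf 1$ to the slot-$t$ measurement at $p$ changes the conditional mean at $q$ by $b(q)\mathbf 1$. The function $b$ is a finite linear combination of the functions $k(\cdot,p')$. Its value $b(p)$ is a posterior variance divided by $\nu$, so $b(p)>0$.

Now $b$ is real-analytic outside a finite subset of the plane, and vanishes at infinity. It cannot therefore equal $b(p)$ throughout the disc. Choose an interior point $q$ with $b(q)\ne b(p)$. Lemma 5, applied to $b$ or $-b$, gives $J>0$ for the relocation of $p$ to $q$.

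By continuity and compactness, every tuple admits such a relocation with $J\ge c_t>0$. Thus $\Gamma_t\ge c_t/2$ for $\gamma\ge2$. Now apply (1) and Theorem 1 for each $t<N_T$. ∎

### 6.3 Appendix C: Proof / Theorem 2

An *itinerary* is a finite feasible sequence $\pi$ of formations starting at $A_1$. Let $|\pi|$ be its length, $A$ its last formation, and $y$ the measurements made before slot $|\pi|$. In the static model, given $y$ and the exact value $X(A)=x$, the shadowing has law

$$\mathcal N(W_0y+Wx,\ \Lambda_\infty).$$

Here $W_0$ is a matrix, and $W,\Lambda_\infty$ are as in Lemma 2, with $\bar\Lambda$ the static covariance given $y$.

Let $\mathcal V$ be the span of the columns of the stationary covariance that belong to sites visited by $\pi$. By the conditioning formula, $(y,x)\mapsto W_0y+Wx$ maps onto $\mathcal V$. Since the space-time covariance is a product, all predicted means along $\pi$ and a subsequent rest at $A$ lie in $\mathcal V$, for every $\gamma$.

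For moves $B$ from $A$, define on $\mathcal V$

$$f_B(m)=\log\frac{\sum_{p\in A\setminus B}h(\mu(p)+m(p),\Lambda_\infty(p))}{\sum_{q\in B\setminus A}h(\mu(q)+m(q),\Lambda_\infty(q))},\qquad f=\min_Bf_B.$$

Call $y$ *good* for $\pi$ if the following two conditions hold.

**G1.** For some $x^\circ$, the predicted mean $W_0y+Wx^\circ$ makes $A$ strictly better than every move, whatever the site covariances between $0$ and $\mathbf K$.

**G2.** There are $x^*$, $d\in\operatorname{range}W$, a ball $\mathcal U\subset\mathcal V$ centered at $m^*=W_0y+Wx^*$, and a smooth function $\chi$ on $\mathcal U$, with $\chi(m^*)=0$ and $\partial_d\chi\equiv1$, such that $f\ge c\chi$ where $\chi\ge0$ and $f\le c\chi$ where $\chi\le0$.

Both conditions are open in $y$.

**Step 1.** *Let $y^*$ be good for $\pi$, with $\pi=(A_1)$ in case (a). There are a neighborhood $O$ of $y^*$ and constants $c,\epsilon,n_0$ such that*

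$$\Gamma_{|\pi|+n}\ge\frac c{n^2}\,\mathbb P(\text{the policy follows }\pi,\ y\in O),\qquad n_0\le n\le\epsilon\sqrt\gamma.\tag{6}$$

Take $x^\circ,x^*,d,\chi$ from G1 and G2 at $y^*$, shrinking $\mathcal U$ so that $\chi$ has bounded derivatives. Condition on a history as in (6). Apply Lemma 2 to the filter that measures $A$ from slot $|\pi|$ on. It is the true filter until the relays move.

For bounded $z_j$, the decision after the $j$-th measurement is governed by the sign of $f(z_j)+O(1/j)$. So there is $M_1$ such that, if $z\in\mathcal U$ and $|z-z_j|\le1/j$,

$$\text{the relays stay if }\chi(z)\ge M_1/j,\qquad\text{and move if }\chi(z)\le-M_1/j.\tag{7}$$

The remaining constants are chosen in this order: a radius $\rho$, the set $O$ and $\epsilon$, all small; then $M$ large; then $j_0$ from Lemma 3; then $n_0$ large.

*The first $j_0$ measurements.* Require that $z_j(A)$ be within a small fixed distance of $x^\circ$ for $1\le j<j_0$, and that $x:=z_{j_0}(A)$ be within distance $1$ of $x^*$. Restricted to this event, the law of $x$ has density at least $c$ on that unit ball. On the event,

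$$z_j=W_0y+Wz_j(A)+O(1/\gamma),\qquad j\le j_0.$$

By G1, the relays stay after each measurement $j<j_0$. Since $1/\gamma\le1/n^2$, for $j_0\le j\le n$ the vector $z_j$ is within $1/n$ of

$$\hat z_j=W_0y+Wx+T_{j_0}-T_j,\qquad T_j=\sum_{i=j+1}^n\Delta_i.$$

*The later measurements.* Put $e=T_{j_0}-WT_{j_0}(A)\in\mathcal V$. It is centered Gaussian, with $\mathbb E|e|^2\le Cn^3/\gamma^2\le C/n$ by Lemma 2. Introduce coordinates $(\zeta,\lambda)$ for $x$ by

$$x+T_{j_0}(A)=x^*+\zeta+\lambda\,d(A),\qquad \zeta\perp d(A).$$

Then $\hat z_n=v_\zeta+e+\lambda d$, where $v_\zeta=W_0y+W(x^*+\zeta)$.

Fix $|\zeta|\le\rho$, and let $g$ be the unit vector opposite to $\nabla\chi(v_\zeta)$. Since $\partial_d\chi=1$, we have $|W^Tg|\ge c$. For small $\epsilon$, Lemma 2 therefore verifies the hypotheses of Lemma 3, uniformly in $\zeta$ and $y$. Let $\mathcal E_\zeta$ be the event of that lemma, intersected with $\{|e|\le n^{-1/3}\}$. The latter event fails with probability at most $Ce^{-cn^{1/3}}$, so $\mathbb P(\mathcal E_\zeta)\ge c/n$. On $\mathcal E_\zeta$, we have $|T_j|\le M^{-2}$ for $j\ge j_0$.

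Given increments in $\mathcal E_\zeta$, the values of $\lambda$ for which

$$\chi(\hat z_n)=\chi(v_\zeta+e)+\lambda\in[-2M_1/n,-M_1/n]$$

form an interval of length $M_1/n$ close to $0$. For these values, $|x-x^*|\le1$ and all $\hat z_j$ lie in $\mathcal U$.

The gradient of $\chi$ is constant along $d$, and $n^{-1/3}|T_j|\le|T_j|^{3/2}+1/n$. For $j_0\le j<n$, Taylor's formula thus gives

$$\begin{aligned}\chi(\hat z_j)&\ge-\frac{2M_1}n+\frac{\langle g,T_j\rangle}{|d|}-C\big(|e||T_j|+|T_j|^2\big)\\&\ge\Big(\frac M{|d|}-C-2M_1\Big)\Big(|T_j|^{3/2}+\frac1j\Big)\ \ge\ \frac{M_1}j.\end{aligned}$$

By (7), the relays first move after exactly $n$ measurements. The first $j_0$ increments are independent of the later ones, and the change of coordinates has constant Jacobian. By Fubini's theorem, this outcome has conditional probability at least

$$c\int_{|\zeta|\le\rho}\mathbb P(\mathcal E_\zeta)\,\frac{M_1}n\,d\zeta\ \ge\ \frac c{n^2}.$$

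*The gain.* In slot $|\pi|+n$ the relays occupy some $B\ne A$. The predicted mean is bounded, and the covariance is $\Lambda_\infty+O(1/n)$. We apply Lemma 5 with covariance $\Lambda_\infty$ and $\varphi=1$.

The matrix $\Lambda_\infty$ vanishes on $A$ and is positive definite on $B\setminus A$. So measuring $B$ can shift the mean by $-\mathbf 1$ on $B\setminus A$, without changing it on $A$. If the rule is reversible, this gives $J>0$ for the return to $A$.

In case (a), let $A=\{p\}$ and $B=\{q\}$, and let $\{q'\}$ be a move from $B$. The same shift changes the mean at $q'$ by $-w\mathbf 1$, where

$$w=\frac{k(q,q')-k(p,q)k(p,q')}{1-k(p,q)^2}\le k(q,q')<1,$$

because $k(p,q')\ge k(p,q)k(q,q')$. Again $J>0$.

By continuity and compactness, the actual conditional gain is at least $c$ when $n_0$ is large. This proves (6). ★

**Step 2.** *Call $y$ transversal if there are $m^0=W_0y+Wx$ and $d\in\operatorname{range}W$ such that $f(m^0)=0$, and $\partial_df_B(m^0)>0$ whenever $f_B(m^0)=0$. Then G2 holds at points arbitrarily close to any transversal $y$.*

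For each $B$ with $f_B(m^0)=0$, the implicit function theorem gives a smooth $\chi_B$ near $m^0$ in $\mathcal V$, with $\partial_d\chi_B\equiv1$ and the same zeros as $f_B$. Off those zeros, $f_B/\chi_B\ge c$. The other functions $f_B$ are at least $c$ near $m^0$.

The image of a small neighborhood of $(y,x)$ is open in $\mathcal V$. It is covered by the finitely many closed sets $\{\chi_B=\min_{B'}\chi_{B'}\}$, so it contains an interior point of one of them. Near $m^0$, these sets are invariant under translation along $d$. Such a translation changes only $x$, and brings the point to a zero of $\chi_B$. There G2 holds with $\chi=\chi_B$. ★

**Step 3.** *If $A=A_1$ lies on a line, the empty history is good for $\pi=(A_1)$.*

Here $W$ maps a vector with the same value $v\in\mathbb R^2$ at all sites of $A$ to $q\mapsto s(q)v$, where $s=\sum_{p\in A}\alpha_pk(\cdot,p)$ is determined by $s=1$ on $A$. We claim that $0<s<1$ off $A$.

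Along the line, $s$ solves $\beta^2s''=s$ away from $A$ and vanishes at infinity. So the claim holds on the line, and $s$ has a corner peak at each $p\in A$. The jump of $s'$ there is $-2\alpha_p/\beta$, whence $\alpha_p>0$. Leaving the line orthogonally increases all distances to $A$. This proves the claim.

By (3), G1 holds with $x^\circ$ equal to $L\mathbf 1$ at each site, for large $L$.

Next consider $m(q)=s(q)(\lambda,L)$ and $d(q)=s(q)\mathbf e$. By Lemma 1, there is $D$, independent of $L$, such that $\partial_df_B\ge c$ for all $B$ whenever $\lambda\le L-D$. Hence $f\to-\infty$ as $\lambda\to-\infty$. At $\lambda=L-D$, we have $f>0$ for large $L$, by (3). So the empty history is transversal, and Step 2 gives G2. ★

**Step 4.** *Let the rule be reversible, $A_1$ not on a line, and $\beta\notin\mathcal B$. There are finitely many pairs $(\pi,O)$ as in Step 1 such that, for large $\gamma$ and every optimal policy, one of the probabilities in (6) is at least $c$.*

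*The scalar model.* The component $X^+=\langle X,\mathbf 1\rangle/\sqrt2$ has covariance $\eta^2(1+\kappa)k$ and is independent of the orthogonal component. In the static model, data that are multiples of $\mathbf 1$ therefore give a mean $u\mathbf 1$, where $u$ is the corresponding conditional mean in the scalar model for $X^+$.

For an itinerary $\pi$, define $s^\pi$ by $W(\mathbf 1,\dots,\mathbf 1)=s^\pi\mathbf 1$, so that $s^\pi=1$ on $A$. For $q\notin A$, the number $s^\pi(q)$ is real-analytic in $\beta>0$ and tends to $0$ as $\beta\to0$. Hence the following set is countable:

$$\mathcal B=\{\beta:\ s^\pi(q)=1\text{ for some itinerary }\pi\text{ and some }q\notin A\}.$$

For $\theta\in\mathbb R^{\mathcal S}$, let $u^\pi$ be the scalar mean when every measurement at a site $p$ equals $\theta(p)$, and $X^+=\theta$ exactly on $A$. For $p\in A$ and $q\notin A$, the linear form $\theta\mapsto u^\pi(q)$ is not a multiple of $\theta(p)$.

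To see this, note that noisy measurements on $A$ have zero regression coefficient, and repeated measurements elsewhere have equal coefficients. If $u^\pi(q)\equiv a\theta(p)$, then $X^+(q)-aX^+(p)$ would be uncorrelated with all the data. This forces $k(q,p')=k(q,p)k(p,p')$ for every visited $p'$. Equality in the triangle inequality would then put $A_1$ on a line.

Avoiding countably many hyperplanes, we may thus fix $\theta$ with distinct entries such that

$$u^\pi(q)\ne\theta(p),\qquad u^\pi(q)\ne s^\pi(q)\theta(p)\qquad\text{for all }\pi,\ p\in A,\ q\notin A.\tag{8}$$

*Reaching a resting formation.* Along a feasible sequence, let $u_t$ be the static scalar mean after $t$ slots of measurements equal to $\theta$. Call the sequence *plausible* if, at each step,

$$\max_{A_{t+1}\setminus B}u_t\ge\max_{B\setminus A_{t+1}}u_t\qquad\text{for all }B\in\mathcal C(A_t)\setminus\{A_{t+1}\}.$$

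Call an itinerary *settled* if $\max_{A\setminus B}\theta>\max_{B\setminus A}u^\pi$ for every move $B$ from $A$.

We show that every infinite plausible sequence has a settled initial segment. If $n_t(p)$ counts measurements, then $u_t$ minimizes the prior quadratic form plus $\nu^{-1}\sum_pn_t(p)(u(p)-\theta(p))^2$. Comparison with $u=\theta$ shows that $u_t\to\theta$ on the sites visited infinitely often. Eventually only those sites are visited, and $u_t$ orders them as $\theta$ does.

From then on, each move strictly increases $\sum_{p\in A_t}2^{\operatorname{rank}\theta(p)}$. So the sequence is an itinerary $\pi$ followed by permanent rest. Then $u_t\to u^\pi$, and plausibility and (8) show that $\pi$ is settled.

By König's lemma, there is $t_0$ such that every plausible sequence of length $t_0$ has a settled initial segment. Let $O_L$ be the open unit ball of arrays $(y_t(p))_{t\le t_0,\,p\in\mathcal S}$ centered at $y_t(p)=L\theta(p)\mathbf 1$.

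On $O_L$, the predicted means are $Lu_t\mathbf 1+O(1)$, with the error bounded independently of $L$ once $\gamma\ge\gamma(L)$. For large $L$, (3) then shows that every optimal policy follows a plausible sequence up to slot $t_0$. It also shows that G1 holds throughout $O_L$, with $x^\circ=L\theta\mathbf 1$, for each settled $\pi$ with $|\pi|\le t_0$.

*Transversality.* Fix such a $\pi$. By reversibility, there is a move from $A$. For each move $B$, let $p_B$ maximize $\theta$ on $A\setminus B$. Put $u_\lambda=u^\pi+\lambda s^\pi$. The finitely many affine functions

$$u_\lambda(p_B)-u_\lambda(q)=\theta(p_B)-u^\pi(q)+\lambda\big(1-s^\pi(q)\big),\qquad q\in B\setminus A,$$

are positive at $0$, and nonconstant since $\beta\notin\mathcal B$. Let $\lambda^*$ be a zero of smallest modulus among them. Call $(B,q)$ *active* if its function vanishes at $\lambda^*$.

The inactive functions are positive at $\lambda^*$. The active ones have slopes of a common sign $\varsigma\in\{\pm1\}$. For an active pair, the common value $u_{\lambda^*}(p_B)=u_{\lambda^*}(q)$ is nonzero, by the second condition in (8).

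Take $d=\varsigma s^\pi\mathbf 1$. For $y\in O_L$ and $\lambda$ in a small fixed interval $I$ around $\lambda^*$, consider

$$m=W_0y+W\big(L(\theta+\lambda)\mathbf 1\big)=Lu_\lambda\mathbf 1+O(1).$$

For large $L$, (3) shows that $f$ has opposite signs at the ends of $I$. It also shows that $f_B>0$ on $I$ if $B$ belongs to no active pair.

For any other $B$, the numerator of $f_B$ is dominated by $p_B$, and the denominator by the active sites $q$. At all these sites $u_\lambda$ has the same sign and is bounded away from zero. By Lemma 1, $\partial_{\mathbf 1}\log h$ has the same limit at all of them, either $1$ or $2$. Hence, uniformly on $I\times O_L$ as $L\to\infty$,

$$\partial_df_B\ge\min_{q:\,(B,q)\text{ active}}\varsigma\big(1-s^\pi(q)\big)-o(1)>0.$$

So every $y\in O_L$ is transversal for $\pi$.

Fix $L$ large enough for all these $\pi$. By Step 2, the arrays good for a given $\pi$ form a dense open subset of $O_L$. Choose one array good for all of them, and a neighborhood small enough for Step 1.

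The Gaussian array $(Y_t(p))$ has covariance between $\nu I$ and $CI$, so it falls in that neighborhood with probability at least $c$. When it does, the policy follows one of the finitely many settled itineraries. ★

**Step 5.** *For each fixed $t$, we have $\Gamma_t\ge c_t>0$ for all large $\gamma$.*

With probability bounded below, the measurements before slot $t$ are bounded, and the policy follows an itinerary of length $t$ with $s^\pi\ne1$ off $A$. For a non-collinear start, every itinerary has this property. For a collinear start, G1 keeps the relays at $A_1$ with probability bounded below, as in Step 1, and then $s^\pi=s<1$ off $A_1$.

In the static model, the measurement in slot $t$ can shift the mean by $\pm s^\pi\mathbf 1$. For any move from $A$, one of the two signs satisfies the hypothesis of Lemma 5. Continuity and compactness give the claim. ★

Steps 1, 3 and 4 cover all $t$ above a constant, and Step 5 covers the rest. Together they give $\Gamma_t\ge c/t^2$ for $1\le t\le\epsilon\sqrt\gamma$ and $\gamma\ge\gamma_0$. After decreasing $\epsilon$, the first restriction implies the second. Then (1) and Theorem 1 prove (2) for $t\le\epsilon\sqrt\gamma$.

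For $t>\epsilon\sqrt\gamma$, we have $c/t^2\le c/(\epsilon^2\gamma)$. So (2) follows from Theorem 1, after enlarging $C$. ∎

### 6.4 Appendix D: Proof / Theorem 4

Fix any $a_i,\eta,\kappa,\nu$. Place the source and destination at $(\mp\sqrt3/2,0)$, and let the sites be

$$p_1=(0,\tfrac{13}2),\qquad p_2=(0,\tfrac52),\qquad p_3=(0,\tfrac12),\qquad p_4=(0,-\tfrac12).$$

Start at $p_1$, and take $\mathcal G=\{0\}\times\{0,-2,-3,-4\}$. The only moves are $p_1\to p_2$, $p_2\to p_3$ and $p_2\to p_4$, so (a) holds. Replacing $\mathcal G$ by $\mathcal G\cup-\mathcal G$ adds exactly their reversals. Moreover,

$$\mu(p_1)=-\tfrac\ell2(\log43)\mathbf 1,\qquad\mu(p_2)=-\tfrac\ell2(\log7)\mathbf 1,\qquad\mu(p_3)=\mu(p_4)=0.$$

Each forward move thus raises both entries of $\mu$ by at least $0.9\ell$. We choose $\beta$ small, then $\ell$ large, then $\gamma$ large. The constants below do not depend on $\ell$.

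We use the Markov property of the kernel on a line. For $i<j$, the process $X_t(p_j)-k(p_i,p_j)X_t(p_i)$ is independent of the shadowing at $p_1,\dots,p_i$ at all times, as one checks by computing covariances.

**Step 1.** *A reference policy loses QoS at rate $1/\gamma$.*

The reference policy visits $p_1$, then $p_2$, then the site $p_\iota$, $\iota\in\{3,4\}$, with the larger prediction, and stays there. It breaks ties as the given optimal policy does, whenever the latter takes such a route. Let $\bar Q_t$ be its expected QoS.

Let $z=\mathbb E[X_2(p_2)\mid Y_1(p_1),Y_2(p_2)]$. Its covariance $Z$ satisfies $cI\preceq Z\preceq\mathbf K$, uniformly in $\beta$ and $\gamma$. Put $w_i=k(p_2,p_i)$ and $\Phi(w)=h(wz,\mathbf K-w^2Z)$. Then $\iota$ maximizes $\Phi(\varphi w_i)$, and

$$\bar Q_t=\mathbb E\,\Phi(\varphi^{t-2}w_\iota),\qquad t\ge3.$$

By Lemma 1, $\Phi'(w)=G+O(we^{2|z|})$, where $G=\langle\nabla_xh(0,\mathbf K),z\rangle$ is centered Gaussian with variance at least $c$. Applying the mean value theorem to the choice of $\iota$ gives $G\,1_{\{\iota=3\}}\ge G^+-Cw_3e^{2|z|}$. Therefore, for $0\le u\le1$,

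$$\frac d{du}\mathbb E\,\Phi(uw_\iota)\ge(w_3-w_4)\,\mathbb EG^+-Cw_3^2.$$

Here $w_3=e^{-2/\beta}$ and $w_4=e^{-3/\beta}$. Fix $\beta$ so small that $w_3\le1/4$ and the right side is at least a positive constant. Then, for some $\delta>0$ independent of $\ell$,

$$\bar Q_{t+1}-\bar Q_t\le-3\delta/\gamma,\qquad3\le t\le\gamma.\tag{9}$$ ★

**Step 2.** *The optimal policy usually agrees with the reference policy.*

For each site, $\varphi^{-t}m_t(p)$ is a martingale, with bounded second moment for $t\le\gamma$. By Doob's inequality, $\max_{t\le\gamma,\,p}|m_t(p)|\le\ell/10$ outside an event of probability $C/\ell^2$. For large $\ell$, Lemma 1 then gives

$$H_t(p_1)<H_t(p_2)<\min\{H_t(p_3),H_t(p_4)\},\qquad t\le\gamma.$$

So the two policies agree outside that event, under either motion rule. Since $\mu\le0$, the Cauchy–Schwarz inequality and the bound on the brackets in (5) yield

$$|Q_t-\bar Q_t|\le\frac C\ell,\qquad\big|D_t-(\bar Q_{t+1}-\bar Q_t)\big|\le\frac C{\ell\gamma},\qquad3\le t\le\gamma.$$

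For large $\ell$ and $\gamma$, summing (9) proves $Q_{\lfloor\gamma\rfloor}\le Q_3-\delta$, under either rule. We also obtain

$$D_t\le-2\delta/\gamma,\qquad3\le t\le\gamma.\tag{10}$$ ★

**Step 3.** *Under the one-way rule, long stays rarely end.*

Condition on the history up to arrival at $p\in\{p_1,p_2\}$. Let $z_j\in\mathbb R^2$ be the entry at $p$ of the process in Lemma 2, and let $\tau$ be the number of slots spent at $p$. We claim that, for a constant $n_0$, for $K\in\{1,2\}$ and for $n\le\sqrt\gamma$,

$$\mathbb E\big[e^{K|z_n|};\tau=n\big]\le Ce^{(K+1)|z_0|}\,\frac{\epsilon_n}{n^2},\qquad\epsilon_n=\begin{cases}1,&n<n_0,\\e^{-c\ell},&n\ge n_0.\end{cases}\tag{11}$$

For $n<n_0$ this is a Gaussian moment bound. For $n\ge n_0$, treat each destination $q$ separately. Put $w=k(p,q)\le1/4$ and

$$f_0(z)=\log h(\mu(p)+z,0)-\log h\big(\mu(q)+wz,(1-w^2)\mathbf K\big).$$

By the Markov property and Lemmas 1 and 2, after $j\le n$ measurements

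$$\log H(p)-\log H(q)=f_0(z_j)+O(1/j+|z_j|/n).$$

Let $f(z)=f_0(z)+C_1\sqrt{1+|z|^2}/n$, where $C_1$ is the constant in this error term. For large $n_0$, the function $f$ has bounded first and second derivatives, $\partial_{\mathbf 1}f\ge1/4$, and $f(0)\le C-0.9\ell$.

Write $x=z_{n-1}$ and $N=n|\Delta_n|$. If the relay first moves after $n$ measurements, and moves to $q$, then $f(z_j)\ge-C_1/j$ for all $1\le j<n$. Moreover, $x$ lies in

$$\mathcal X=\big\{x:\ |f(x)|\le C(1+|x|+N)/n,\ \ |x|\ge c\ell-C\big\}.$$

The second restriction holds because $f$ is Lipschitz and $f(x)\ge-C_1$.

The variable $N$ is independent of $(z_j)_{j<n}$ and has uniformly Gaussian tails. With $T_j=z_{n-1}-z_j$, the density of $z_1$ at $x-T_1$ is at most $Ce^{(K+1)(|z_0|+|T_1|-|x|)}$. Changing variables from $z_1$ to $x$ and using Lemma 4 with $n-1$ in place of $n$, we bound the contribution of $q$ to (11) by

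$$Ce^{(K+1)|z_0|}\ \mathbb E\Big[e^{KN}\int_{\mathcal X}e^{-|x|}\,\frac{1+|x|+N}n\,dx\Big].$$

Since $\partial_{\mathbf 1}f\ge1/4$, the set $\mathcal X\cap\{|x|\le i\}$ has area at most $Ci(i+N)/n$, for $i\ge1$. Summing over unit annuli with $i\ge c\ell-C$ proves (11). ★

**Step 4.** *The gain is smaller than the drift.*

A move from $p$ to $q$ after slot $t$ gains at most $H_t(q)\le Ce^{|m_t(p)|}$. Either it ends a stay of length $t$ at $p_1$, or it ends successive stays of lengths $n$ at $p_1$ and $t-n$ at $p_2$. In the second case, the predicted mean on arrival at $p_2$ is $k(p_1,p_2)m_n(p_1)$.

Apply (11) with $K=1$ to the last stay, and with $K=2$ to the earlier one, if any. For $2n_0\le t\le\sqrt\gamma$, this gives

$$\Gamma_t\le\frac{C\epsilon_t}{t^2}+C\sum_{n=1}^{t-1}\frac{\epsilon_n\epsilon_{t-n}}{n^2(t-n)^2}\le\frac{Ce^{-c\ell}}{t^2}.$$

Fix $\ell$ so large that Step 2 applies and $Ce^{-c\ell}\le\delta/4$. For large $\gamma$ and $\frac12\sqrt\gamma\le t\le\sqrt\gamma$, we get $\Gamma_t\le\delta/\gamma$. By (1) and (10), $Q_{t+1}-Q_t\le-\delta/\gamma$. ∎
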